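\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\prob}{\mathbb P}
\newcommand{\expect}{\mathbb E}
\newcommand{\Mink}{\mathbb M}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\begin{document}

\title{Lorentz invariance and the limits of pre-rolled randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can the randomness of a stochastic law always be moved into the initial condition of a deterministic one? For stochastic partitioned cellular automata it can, and this is how reversible automata acquire a causal arrow of time. We ask the same question in Minkowski spacetime, for noise made of discrete events. We consider local deterministic theories with arbitrary interactions and a Poincar\'e-invariant probability law, whose initial data are either independent from cell to cell, or Gaussian with decaying correlations. We prove that some such theory produces Poisson noise of finite positive rate if and only if space is one-dimensional. When events carry tensor-valued marks, at a possibly infinite total rate, the exact condition is that almost no mark be fixed by a $(2+1)$-dimensional Lorentz subgroup. The obstruction is a No-Warning Law, which requires only invariance and the decay of maximal correlation between distant wedges. The same law shows that, in two or more space dimensions, every Poincar\'e-invariant simple point process with finite intensity and this decay is Poisson.
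\end{abstract}

\maketitle

\section{Introduction}

A stochastic law tosses its dice as it goes. A deterministic law can imitate it by tossing them all at the start, and revealing each one when it's needed. Since the two accounts agree on every macroscopic observation, it's tempting to conclude that chance can always be blamed on a hidden initial condition.

Ebtekar \cite{ebtekar} turns this idea into a rigorous model of the arrow of time. He proves that every \textbf{stochastic partitioned cellular automaton} (SPCA) is the macroscopic view of a deterministic automaton, which is reversible under a suitable stationarity assumption. Each cell holds a sequence of pre-rolled dice, and the \textbf{Past Hypothesis} makes the dice initially independent. Nothing is lost in translation: the deterministic automaton is as local and as homogeneous as the stochastic one. Whether the conclusions survive in continuous spacetime is left open.

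In this article, we find that the equivalence can fail once the symmetries to be preserved include Lorentz transformations. It already fails for the simplest classical noise, which has no correlations at all.

\subsection{Where Do the Dice Come From?}

An SPCA applies an independent random function at each point of a spacetime lattice. In the continuum, the natural source of discrete random transitions is a Poisson process of \textbf{events}. Each event may carry a \textbf{mark} saying what is to be done, such as a momentum to be transferred. Can these events be scheduled in advance?

The obvious attempt gives each event a die with a countdown timer, which waits at the right location until the timer expires. However, waiting singles out a rest frame. We can instead let the die travel, choosing its direction at random, but in two or more space dimensions there is no Lorentz-invariant way to choose. Unless the mark supplies a direction, the attempt fails.

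This only rules out one design. In an interacting theory, an event need not be carried by anything: it might be a chaotic function of data arriving from all directions at once. Our main task is to rule out such collective mechanisms, without knowing the equations of motion.

\subsection{Main Results}

Let $d$ be the number of space dimensions. Call a mark \textbf{undirected} if it's fixed by the whole Lorentz group of some $(2+1)$-dimensional subspace. For $d\ge2$, this includes the case of no marks. Call a Poincar\'e-invariant theory \textbf{mixing} if the maximal correlation between two opposite wedges tends to zero as they move apart. We prove three things.

\begin{enumerate}
\item \emph{Undirected events come without warning} (\Cref{thm:nowarning}). In a mixing theory, conditioning on such an event has no effect on any bounded region lying strictly to one side of a suitable null hyperplane through it. This covers every compact part of the event's open past cone.

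\item \emph{The Poisson law is forced} (\Cref{thm:poisson}). For $d\ge 2$, every mixing, invariant, simple point process of finite intensity is Poisson.

\item \emph{Undirected events cannot be pre-rolled} (\Cref{thm:nogo}). No invariant local deterministic theory produces Poisson noise with undirected marks, if its initial data are independent from cell to cell, or Gaussian and mixing. For tensor-valued marks, this is the only obstruction (\Cref{thm:classify}).
\end{enumerate}

The idea behind the first result is that a warning can be copied. The Lorentz transformations fixing an event turn one warning into $2^k$ nearly independent warnings. Locating the event well enough to read them all takes only $O(k)$ bits, and so few bits cannot bias so many variables.

To get the third result, follow the event's past light cone down to the initial time, where it bounds a ball. Determinism says that the data near this ball decide the event. Yet, by the first result, they become useless if we delete an arbitrarily small patch of the ball's surface. We show that no measurable function of independent or Gaussian data can be so fragile.

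\subsection{Article Outline}

\Cref{sec:related} discusses earlier work, and \Cref{sec:prelim} sets up the model. \Cref{sec:nowarning} proves the first two results, which make no use of determinism. \Cref{sec:determ} defines deterministic presentations and proves the third. \Cref{sec:applications} treats specific noises, non-invariant initial conditions, and maximally mixed quantum cells. \Cref{sec:conclusions} lists what remains open.

\section{Related Works}
\label{sec:related}

\subsection{Literature on Deterministic Presentations}

Gaspard's multibaker chain \cite{gaspard} presents a random walk deterministically, and Werndl \cite{werndl} studies such observational equivalences in general. Ebtekar \cite{ebtekar}, and later Ebtekar and Hutter \cite{ebtekarhutter}, extend them to local causal models. None of these constructions is required to respect Lorentz boosts.

For Bell experiments, Fine \cite{fine} shows that local stochastic and local deterministic models have the same power. Conway and Kochen \cite{conway} assert more broadly that random numbers may as well be given in advance. Goldstein et al.\ \cite{goldstein} reply that doing so can destroy parameter independence, and Gisin \cite{gisin} excludes covariant deterministic models of quantum correlations; see Rutzinger \cite{rutzinger} for a recent assessment. These obstructions rest on correlations that are nonlocal in Bell's sense. Ours applies to noise that is independent across disjoint regions.

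\subsection{Literature on Relativistic Noise}

The closest precursor is the theorem of Bombelli, Henson, and Sorkin \cite{bhs}, that a Poisson process in Minkowski spacetime cannot equivariantly select a direction. Their argument is the one that defeats the countdown timers above. It does not address events with collective causes.

Saravani and Aslanbeigi \cite{saravani} ask what singles out the Poisson process in causal set theory, comparing it with Lorentzian lattices by how well counts approximate volumes. \Cref{thm:poisson} gives a different characterization. Random lattices show that it needs a mixing assumption, much as they furnish Kallenberg's counterexample in the theory of line processes \cite{kallenberg77}. In quantum theory, Myrvold \cite{myrvold} and Di\'osi \cite{diosi} find obstacles to relativistic Markovian dynamics, arising from the effect of noise on the vacuum. We ask about the source of the noise, and assume nothing about energy.

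Our axioms are a classical version of local nets with primitive causality \cite{haag}. Independent initial data are modeled on Tsirelson's continuous products \cite{tsirelson}. The moment recursion in \Cref{lem:moments} follows a method of Ibragimov \cite{ibragimov}.

\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{Notational Conventions}

Minkowski spacetime is $\Mink:=\mathbb R\times\mathbb R^d$, with basis $e_0,\ldots,e_d$, Lebesgue measure $\lambda$, and bilinear form
\[\langle (t,\bx),(r,\by)\rangle:=tr-\bx\cdot\by.\]
The Lorentz group is $L:=SO^+(1,d)$, and the Poincar\'e group is $G:=\Mink\rtimes L$. We regard elements of $G$ as $(d+2)\times(d+2)$ matrices, with operator norm $\lVert\cdot\rVert$.

The \textbf{domain of dependence} of an open set $U\subset\mathbb R^d$ is the open set
\[D(U):=\{(t,\bx):\ \text{the closed ball of radius $|t|$ about $\bx$ lies in }U\}.\]
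In particular, we have the opposite \textbf{wedges} $W_r^\pm:=D(\{\pm x_1>r\})$.

Within a probability space, $\sigma$-algebras are taken to include the null sets. The \textbf{maximal correlation} of two $\sigma$-algebras is the supremum of correlation coefficients between square-integrable variables, one measurable with respect to each.

\subsection{Universes and Events}

\begin{definition}
A \textbf{mark space} $(M,\nu)$ is a standard Borel space with a Borel action of $L$ and an invariant $\sigma$-finite measure. The group $G$ acts on $\Mink\times M$, with translations leaving marks unchanged. \textbf{Poisson noise} is the Poisson process on $\Mink\times M$ with intensity $\lambda\times\nu$. Its \textbf{rate} is $\nu(M)$.

For a three-dimensional subspace $V\subset\Mink$ containing a timelike vector, let $L_V\cong SO^+(1,2)$ be the subgroup of $L$ fixing $V^\perp$ pointwise. If $L_V$ fixes the mark $m$, we call $V$ a \textbf{symmetry space} of $m$. A mark is \textbf{undirected} if it has a symmetry space, and \textbf{directed} otherwise.
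\end{definition}

Unmarked events correspond to a one-point mark space. Its only mark is undirected iff $d\ge2$.

\begin{definition}
\label{def:universe}
A \textbf{Universe} is a standard Borel probability space $(\Omega,\prob)$ with a measure-preserving Borel action of $G$, together with a $\sigma$-algebra $\F(O)$ for each open $O\subset\Mink$, such that
\[O\subset O'\implies\F(O)\subset\F(O'),\qquad \F(gO)=g\F(O)\quad\forall g\in G.\]
Let $\rho(r)$ be the maximal correlation of $\F(W_r^+)$ and $\F(W_r^-)$. The Universe is \textbf{mixing} if $\rho(r)\to0$ as $r\to\infty$.
\end{definition}

Think of $\omega\in\Omega$ as a complete microscopic history, and of $\F(O)$ as everything that happens in $O$, hidden variables included. For a random variable $A$, write $(gA)(\omega):=A(g^{-1}\omega)$. We use the standard fact that $g\mapsto gA$ is continuous in $L^2$ whenever $A\in L^2$.

\begin{definition}
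\label{def:events}
An \textbf{event process} in a Universe is a random counting measure $\xi$ on $\Mink\times M$ such that, for Borel $Y\subset\Mink\times M$,
\begin{enumerate}
\item $\xi(gY)=g(\xi(Y))$ almost surely, for each $g\in G$;
\item $\xi(Y)$ is $\F(O)$-measurable whenever $Y\subset O\times M$;
\item $\expect\,\xi(Y)=(\lambda\times\nu)(Y)$.
\end{enumerate}
\end{definition}

\subsection{Conditioning on an Event}

The measure $\prob(d\omega)\,\xi(\omega)(dz)$ has the $\sigma$-finite marginal $\lambda\times\nu$ in $z=(x,m)$. Disintegrating it gives the \textbf{Palm distributions} $\prob_z$, which describe the Universe given an event at $z$ \cite{kallenberg}. Writing $\expect_z$ for their expectations, we have
\begin{equation}
\label{eq:palm}
\expect[A\,\xi(Y)]=\int_Y\expect_zA\;(\lambda\times\nu)(dz)
\end{equation}
for bounded Borel $A$ and $Y$ of finite measure. ``Almost every $z$'' always refers to $\lambda\times\nu$.

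\begin{lemma}
\label{lem:palm}
(a) Any given $\prob$-null set is $\prob_z$-null for almost every $z$.

(b) For almost every $z$, the distribution $\prob_z$ is invariant under every $h\in G$ that fixes $z$.
\end{lemma}

\begin{proof}
For (a), apply \Cref{eq:palm} to the indicator of a Borel null set.

For (b), the measure being disintegrated is $G$-invariant. By uniqueness of disintegration, each $g$ satisfies $\prob_z=g^{-1}\prob_{gz}$ for almost every $z$. By Fubini's theorem, almost every $z$ satisfies this for Haar-almost every $g$. Fix such a $z$, and let $hz=z$. Choosing $g$ so that the identity holds at both $g$ and $gh$,
\[\prob_z=h^{-1}g^{-1}\prob_{ghz}=h^{-1}g^{-1}\prob_{gz}=h^{-1}\prob_z.\qedhere\]
\end{proof}

\section{The No-Warning Law}
\label{sec:nowarning}

Throughout this section, $d\ge2$.

\subsection{Null Rotations}

We need many nearly independent copies of a region, made by transformations that are not too large. Use the coordinates $\alpha:=x_1-t$ and $\beta:=x_1+t$, in which
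\[W_r^+=\{\alpha>r,\ \beta>r\},\qquad W_r^-=\{\alpha<-r,\ \beta<-r\}.\]
The \textbf{null rotation} $u_s$ fixes $x_3,\ldots,x_d$ and acts by
\[(\alpha,\ x_2,\ \beta)\mapsto(\alpha,\ x_2+s\alpha,\ \beta-2sx_2-s^2\alpha).\]
It preserves $\alpha\beta+x_2^2$, and $u_su_{s'}=u_{s+s'}$. Thus, $u_s\in L_{V_0}$ for $V_0:=\mathrm{span}(e_0,e_1,e_2)$. Note that $\lVert u_s\rVert=O(1+s^2)$.

Mixing only lets us compare two wedges at a time, so we arrange the copies in a binary tree. Given $R\ge4$, let
\[S_0:=\{0\},\qquad S_k:=S_{k-1}\cup(R^k+S_{k-1}).\]
Then $|S_k|=2^k$ and $S_k\subset[0,2R^k]$.

\begin{lemma}
\label{lem:wedges}
Let $K$ be a compact subset of $\{\alpha>0\}$ or of $\{\alpha<0\}$. There exists $R\ge4$ such that, for every $k\ge1$, some $g\in G$ maps the two sets
\[K':=\bigcup_{s\in S_{k-1}}u_sK,\qquad K'':=u_{R^k}K'\]
into opposite wedges $W_r^\pm$, with $r=R^{k-1}/2$.
\end{lemma}

\begin{proof}
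The map $y\mapsto-y$ commutes with $u_s$, normalizes $G$, and swaps the wedges. So we may assume $K\subset\{\alpha>0\}$. For $b\in\mathbb R$, define the linear functional
\[\ell_b:=-\beta\circ u_{-b}=b^2\alpha-2bx_2-\beta.\]
It satisfies $\ell_b\circ u_s=\ell_{b-s}$. By compactness, there is $C\ge1$ with
\[b^2/C-C\le\ell_b(y)\le C(b^2+1)\qquad\forall b\in\mathbb R,\ y\in K.\]

Set $R:=10C$ and $b:=R^k$. Every $s\in S_{k-1}$ lies in $[0,2b/R]\subset[0,b/2]$, and $1\le b/R$. Therefore, $\ell_0$ on $K'$ and $\ell_b$ on $K''$ are both at most
\[5Cb^2/R^2=b^2/(20C),\]
whereas $\ell_b$ on $K'$ and $\ell_0$ on $K''$ are both at least
\[b^2/(4C)-Cb^2/R^2>b^2/(5C).\]

Now, $\ell_b=\langle\cdot,n_b\rangle$ for the past-directed null vector $n_b:=(-1-b^2,\,1-b^2,\,2b,\,0,\ldots,0)$, and $\langle n_0,n_b\rangle=2b^2$. Hence, the pair $(\ell_b/b,\ \ell_0/b)$ is represented by past-directed null vectors with inner product $2$. So is the pair $(\alpha,-\beta)$. Since $d\ge2$, the group $L$ is transitive on such pairs. Composing with a translation, we get $g\in G$ with
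\[\alpha\circ g=\frac{\ell_b}b-\frac b{8C},\qquad \beta\circ g=\frac b{8C}-\frac{\ell_0}b.\]
Both expressions exceed $b/(20C)=r$ on $K'$, and both are less than $-r$ on $K''$.
\end{proof}

\begin{lemma}
\label{lem:moments}
In a mixing Universe, let $K,R$ be as in \Cref{lem:wedges}. For each integer $p\ge1$, there is a constant $C_p$ such that
\[\expect\Big|\sum_{s\in S_k}u_sA\Big|^p\le C_p\,3^{kp/2}\qquad\forall k\ge0,\]
whenever $|A|\le1$, $\expect A=0$, and $A$ is $\F(O)$-measurable for some open $O\subset K$.
\end{lemma}

\begin{proof}
Denote the left-hand side by $m_p(k)$. The sum splits as $X+X'$, where $X$ is the sum over $S_{k-1}$, and $X':=u_{R^k}X$ has the same distribution. By \Cref{lem:wedges}, the maximal correlation of $\sigma(X)$ and $\sigma(X')$ is at most $\rho_k:=\rho(R^{k-1}/2)$, which tends to zero. Thus,
\[m_2(k)\le2(1+\rho_k)\,m_2(k-1).\]
This proves the claim for $p=2$, and hence for $p=1$.

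Let $p\ge3$. On functions $Z$ of $X'$, the operator $Z\mapsto\expect[Z\mid X]-\expect Z$ has norm at most $\rho_k$ in $L^2$, and at most $2$ in $L^\infty$. By Riesz-Thorin interpolation, its norm in $L^p$ is at most $2\rho_k^{2/p}$. Taking $Z=|X'|$ and using H\"older's inequality,
\[\expect\big[|X|^{p-1}|X'|\big]\le m_{p-1}(k-1)\,m_1(k-1)+2\rho_k^{2/p}\,m_p(k-1).\]
The same bound holds with $X,X'$ exchanged. Since $(a+b)^p\le a^p+b^p+2^p(a^{p-1}b+ab^{p-1})$ for $a,b\ge0$, it follows that
\[m_p(k)\le\big(2+2^{p+2}\rho_k^{2/p}\big)\,m_p(k-1)+2^{p+1}m_{p-1}(k-1)\,m_1(k-1).\]
By induction on $p$, the last term is $O(3^{kp/2})$. The first coefficient is eventually below $3<3^{p/2}$, so the claim follows. The finitely many earlier $k$ are covered by $m_p(k)\le2^{kp}$, so no constant depends on $A$.
\end{proof}

\subsection{Blind Half-Spaces}

\begin{definition}
A \textbf{blind half-space} of $z=(x,m)$ is a set $\{y\in\Mink:\ \langle y-x,n\rangle<0\}$, where $n$ is a nonzero null vector in a symmetry space of $m$.
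\end{definition}

If $n$ is future-directed, this half-space contains the open past cone of $x$. Otherwise, it contains the open future cone.

\begin{theorem}[No-Warning Law]
\label{thm:nowarning}
Fix an event process in a mixing Universe. Let $O$ be bounded and open, and let $A$ be a bounded Borel function that is $\F(O)$-measurable. Then,
\[\expect_zA=\expect A\]
for almost every $z$ that has a blind half-space containing $\overline O$.
\end{theorem}

\begin{proof}
We may assume $|A|\le1$ and $\expect A=0$.

\emph{Step 1: reduction to a compact family of frames.} Suppose $\overline O$ lies in the blind half-space of $z=(x,m)$ given by $n\in V$. Choose $a\in G$ that maps the origin to $x$, and whose linear part maps $V_0$ to $V$ and $e_0+e_1$ to a multiple of $n$. Then,
\begin{equation}
\label{eq:fix}
au_sa^{-1}z=z\qquad\forall s\in\mathbb R,
\end{equation}
and $a^{-1}\overline O\subset H$, where $H$ is one of $\{\alpha>0\}$ and $\{\alpha<0\}$.

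For either $H$, the set $\{a\in G:\ a^{-1}\overline O\subset H\}$ is open, so it's a countable union of compact sets. Fix one such compact set $\mathcal A$. It suffices to show $\expect_zA=0$ for almost every $z$ that satisfies \Cref{eq:fix} for some $a\in\mathcal A$.

\emph{Step 2: smoothing.} Choose a compact neighborhood $N$ of the identity in $G$, small enough that the compact set $K:=\mathcal A^{-1}N\overline O$ lies in $H$. Take $R$ from \Cref{lem:wedges}. For a smooth probability density $\varphi$ supported in $N$, with respect to left Haar measure, let
\[\tilde A(\omega):=\int_G\varphi(h)A(h^{-1}\omega)\,dh.\]
Then $|\tilde A|\le1$, $\expect\tilde A=0$, and $\tilde A$ is $\F(NO)$-measurable. For every $\omega$ and $g$,
\[|(g\tilde A)(\omega)-\tilde A(\omega)|\le\int_G|\varphi(g^{-1}h)-\varphi(h)|\,dh\le C_\varphi\lVert g-\mathrm{id}\rVert.\]
Consequently, for all $g,g'\in G$,
\begin{equation}
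\label{eq:lipschitz}
\sup_\omega|(g\tilde A)(\omega)-(g'\tilde A)(\omega)|\le C_\varphi\lVert g^{-1}\rVert\,\lVert g-g'\rVert.
\end{equation}

\emph{Step 3: a law of large numbers in all frames at once.} For $a\in\mathcal A$, define
\[T_k(a):=2^{-k}\sum_{s\in S_k}au_sa^{-1}\tilde A.\]
\Cref{lem:moments} applies to $a^{-1}\tilde A$. Since $a$ preserves $\prob$, it gives
\[\expect|T_k(a)|^p\le C_p(\sqrt3/2)^{kp}\qquad\forall a\in\mathcal A.\]

For $s\in S_k$, we have $\lVert u_{\pm s}\rVert=O(R^{2k})$. By \Cref{eq:lipschitz}, the map $a\mapsto T_k(a)(\omega)$ is therefore $O(R^{4k})$-Lipschitz on $\mathcal A$, uniformly in $\omega$. Choose an $R^{-5k}$-net in $\mathcal A$ with $O(R^{5k(d+2)^2})$ points. By Markov's inequality, the probability that $|T_k|>0.9^k$ somewhere on the net is
\[O\Big(R^{5k(d+2)^2}\,C_p\,(\sqrt3/1.8)^{kp}\Big).\]
As $\sqrt3<1.8$, this is summable in $k$ for a large enough fixed $p$. The Borel-Cantelli lemma and the Lipschitz bound now yield
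\begin{equation}
\label{eq:ulln}
\sup_{a\in\mathcal A}|T_k(a)|\to0\qquad\prob\text{-almost surely}.
\end{equation}

\emph{Step 4: conditioning.} For almost every $z$, \Cref{lem:palm} says that \Cref{eq:ulln} holds $\prob_z$-almost surely, and that $\prob_z$ is invariant under the stabilizer of $z$. If such a $z$ satisfies \Cref{eq:fix} with $a\in\mathcal A$, bounded convergence gives
\[\expect_z\tilde A=\expect_zT_k(a)\to0.\]
So $\expect_z\tilde A=0$. Finally, take a sequence of densities $\varphi$ whose supports shrink to the identity. The corresponding $\tilde A$ converge to $A$ in $L^2$, hence $\prob$-almost surely along a subsequence. By \Cref{lem:palm}(a) and bounded convergence, $\expect_zA=0$ for almost every $z$ under consideration.
\end{proof}

\subsection{The Poisson Law Is Forced}

In an SPCA, the noise is memoryless by construction. For unmarked events in a mixing Universe, there is no other option. Recall that a point process is \textbf{simple} if no two of its points coincide.

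\begin{theorem}
\label{thm:poisson}
For $d\ge2$, every simple unmarked event process in a mixing Universe is Poisson. In particular, a Poincar\'e-invariant simple point process on $\Mink$ of finite intensity is Poisson, provided that the maximal correlation between its restrictions to $W_r^+$ and $W_r^-$ tends to zero.
\end{theorem}

\begin{proof}
Let $\gamma$ be the rate, and order the events by the null coordinate $\zeta:=t-x_1$.

Almost surely, there are no ties. Indeed, the null directions orthogonal to a given nonzero vector have measure zero in the sphere of null directions. Each realization has countably many pairs of events, so almost every null direction separates all of them. By Fubini's theorem and rotation invariance, our fixed direction does so almost surely.

Let $\mathcal H_v$ be generated by the $\F(O)$ with $O$ bounded and $\overline O\subset\{\zeta<v\}$. Each such $\overline O$ lies in a blind half-space of every point of $\{\zeta\ge v\}$. These $\F(O)$ form a directed family, so \Cref{thm:nowarning} and \Cref{eq:palm} imply
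\[\expect[\xi(Y)\mid\mathcal H_v]=\gamma\lambda(Y)\qquad\text{for bounded Borel }Y\subset\{\zeta\ge v\}.\]

Fix a bounded Borel set $B$, and let $B_v:=B\cap\{\zeta\le v\}$. A fixed hyperplane almost surely contains no events, so $\xi(B_v)$ is $\mathcal H_v$-measurable. Thus, $\xi(B_v)-\gamma\lambda(B_v)$ is a martingale in $v$.

We finish with two classical results \cite{daley}. By Watanabe's theorem, a counting process with unit jumps and a continuous deterministic compensator is Poisson. Hence, $\xi(B)$ is Poisson distributed with mean $\gamma\lambda(B)$. By R\'enyi's theorem, a simple point process with this property for all $B$ is a Poisson process.

For the second statement, let $\F(O)$ be generated by the points in $O$.
\end{proof}

Mixing cannot be dropped. For $d\ge2$, the subgroup of $G$ preserving $\mathbb Z^{1+d}$ has finite covolume, so a Haar-random Poincar\'e image of $\mathbb Z^{1+d}$ is an invariant simple point process of intensity one.

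\section{Deterministic Presentations}
\label{sec:determ}

\subsection{Core Definitions}

We now allow any $d\ge1$. For open $U\subset\mathbb R^d$, write $\I(U):=\F(D(U))$. In a deterministic and reversible theory, this is just the information in the initial data on $U$. Accordingly, we require $\I(U)$ to be assembled from small pieces at time zero, and we impose a Past Hypothesis on those pieces. Let $\mathcal Q_n$ be the grid of open dyadic cubes of side $2^{-n}$ in $\mathbb R^d$.

\begin{definition}
\label{def:determ}
A Universe is \textbf{cellular} if, for every $n\ge0$, the $\sigma$-algebras $(\I(Q))_{Q\in\mathcal Q_n}$ are independent, and
\begin{equation}
\label{eq:cellular}
\I(U)\subset\bigvee\{\I(Q):\ Q\in\mathcal Q_n,\ Q\cap U\ne\emptyset\}\qquad\text{for all open }U\subset\mathbb R^d.
\end{equation}

A Universe is \textbf{Gaussian} if it's mixing, and there is a centered Gaussian family $\Phi(f)$, linear in $f\in C_c^\infty(\mathbb R^d;\mathbb R^l)$ for some $l$, such that each $\I(U)$ is generated by the $\Phi(f)$ with $f$ supported in $U$.

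A cellular or Gaussian \textbf{presentation} of Poisson noise is a Universe of that type, containing an event process distributed as the noise.
\end{definition}

The regions $D(Q)$ lie in the slab $|t|<2^{-n}$. Thus, \Cref{eq:cellular} says that the initial states of the cells determine the whole history, with influences traveling no faster than light. Their independence is the counterpart of the independent dice in \cite{ebtekar}. A cell may hold infinitely much information.

The Gaussian case allows correlated initial data. For instance, \Cref{app:kg} shows that it includes a classical massive field with vacuum fluctuations. Only the initial data need be Gaussian: the dynamics, and the rule that decides where events occur, may be nonlinear.

\subsection{Directed Events}

Identify the null direction $\mathbb R(1,\theta)$ with the unit vector $\theta$, so that $L$ acts on the sphere $\mathbb S^{d-1}$. A \textbf{direction rule} is a Borel map $m\mapsto\kappa_m$, from an invariant conull Borel subset of $M$ to the probability measures on $\mathbb S^{d-1}$, such that $\kappa_{gm}=g\kappa_m$ for all $g\in L$.

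\begin{theorem}
\label{thm:construct}
If $(M,\nu)$ has a direction rule, then its Poisson noise has a cellular presentation.
\end{theorem}

\begin{proof}
Take a Poisson process of dice $(x,m,\theta)$ with the $G$-invariant intensity $\lambda(dx)\,\nu(dm)\,\kappa_m(d\theta)$. The group $G$ acts continuously on its separable measure algebra. By Mackey's point realization theorem \cite{mackey}, this comes from a Borel action on a standard Borel probability space.

Give each die the worldline $x+\mathbb R(1,\theta)$, and let $\F(O)$ be generated by the dice whose worldlines meet $O$. This defines a Universe. Forgetting $\theta$ gives an event process distributed as Poisson noise.

A worldline meets $D(U)$ iff its position $\bx-t\theta$ at time zero lies in $U$. Hence, distinct cubes hold disjoint parts of the Poisson process, which are independent. The dice that start on a cube's boundary have zero intensity, so \Cref{eq:cellular} holds as well.
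\end{proof}

This is the countdown construction. Each die flies at the speed of light, carrying a mark and a timer, and an event occurs when the timer passes through zero.

\subsection{Undirected Events}

Consider $z=(t,\bx,m)$ with $t>0$, and a symmetry space $V$ of $m$. The set
\[\Theta_V:=\{\theta\in\mathbb S^{d-1}:\ (1,-\theta)\in V\}\]
is a circle of positive radius. Following these null directions back to time zero gives the \textbf{horizon circle} $\bx+t\Theta_V$. The next lemma says that deleting a patch around any of its points leaves us in a blind half-space.

\begin{lemma}
\label{lem:patch}
Let $0<t\le2$ and $0<\delta\le1$, and let $\by_0$ lie on a horizon circle of $z=(t,\bx,m)$. Suppose that $U\subset\mathbb R^d$ is open, and every $\by\in\overline U$ satisfies
\[|\by-\bx|\le t+\delta,\qquad|\by-\by_0|\ge3\sqrt\delta.\]
Then, the closure of $D(U)$ lies in a blind half-space of $z$.
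\end{lemma}

\begin{proof}
Write $\by_0=\bx+t\theta$. For $\by\in\overline U$,
\[2t\,\theta\cdot(\by-\bx)=|\by-\bx|^2+t^2-|\by-\by_0|^2\le2t^2+5\delta-9\delta,\]
so $\theta\cdot(\by-\bx)<t$. If $(r,\by)$ is in the closure of $D(U)$, then $\by+r\theta\in\overline U$. Therefore,
\[\langle(r,\by)-(t,\bx),\,(1,-\theta)\rangle=\theta\cdot(\by+r\theta-\bx)-t<0.\qedhere\]
\end{proof}

We are ready for the main result.

\begin{theorem}
\label{thm:nogo}
Let $\xi$ be an event process in a cellular or Gaussian Universe. In the Gaussian case, assume that $\xi(B\times E)\in L^2$ whenever $B$ is bounded and $\nu(E)<\infty$, as is true of Poisson noise. Then, $\nu$-almost every mark is directed.
\end{theorem}

\begin{proof}
There is nothing to prove for $d=1$, so let $d\ge2$. A cellular Universe has $\rho(r)=0$ for $r\ge0$, because no dyadic cube meets both $\{x_1>0\}$ and $\{x_1<0\}$. Thus, \Cref{thm:nowarning} applies in both cases. Suppose that the undirected marks do not form a null set.

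\emph{Step 1: choosing events to count.} For each circle $\Theta_V$, there are a coordinate $j$ and rationals $v<w$ with
\begin{equation}
\label{eq:spread}
\min_{\theta\in\Theta_V}\theta_j<v<w<\max_{\theta\in\Theta_V}\theta_j.
\end{equation}
For fixed $(j,v,w)$, the marks with such a symmetry space are the $gm_0$, where $m_0$ is fixed by $L_{V_0}$ and $g$ ranges over an open subset of $L$. They form an analytic set, which is therefore $\nu$-measurable. There are countably many triples, so we can fix one, along with a Borel set $E$ of such marks with $0<\nu(E)<\infty$.

Let $B$ be an open box around the point $e_0-\frac{v+w}2e_j$, so small that $\lambda(B)\nu(E)<1$ and
\[\tfrac12<t<2,\qquad x_j+tv<0<x_j+tw\qquad\forall(t,\bx)\in B.\]
By \Cref{eq:spread}, every $z\in B\times E$ has a horizon circle whose projection to the $j$'th axis is an interval containing $0$, of length at least $(w-v)/2$. We will show that
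\[\eta:=\xi(B\times E)-\lambda(B)\nu(E)\]
is almost surely zero. This is a contradiction, since a count cannot lie strictly between $0$ and $1$.

Given $0<\delta\le1$, partition $B$, up to a null set, into finitely many open boxes $c$ of diameter at most $\delta/4$. Almost surely,
\[\eta=\sum_c\eta_c,\qquad\text{where }\eta_c:=\xi(c\times E)-\lambda(c)\nu(E).\]
Let $U_c$ be the union of the open balls of radius $t$ about $\bx$, over $(t,\bx)\in c$. Since $c$ is open, $c\subset D(U_c)$, so $\eta_c$ is $\I(U_c)$-measurable. Moreover,
\begin{equation}
\label{eq:shadow}
|\by-\bx|\le t+\delta/2\qquad\forall\by\in\overline{U_c},\ (t,\bx)\in c.
\end{equation}
Finally, \Cref{thm:nowarning} and \Cref{eq:palm} give
\begin{equation}
\label{eq:useless}
\expect[\eta_c\mid\I(U)]=0
\end{equation}
for any $U$ to which \Cref{lem:patch} applies at every $z\in c\times E$. The point $\by_0$ may depend on $z$.

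\emph{Step 2: the cellular case.} Let $\varepsilon\le1$ be a power of $2$, and take $\delta:=\varepsilon^2/9$. Choose $n$ so that the cubes of $\mathcal Q_n$ have diameter at most $\delta/2$. Call a cube \emph{visible} if it lies in $\{|y_j|>\varepsilon\}$, and let $\mathcal H$ be generated by the $\I(Q)$ of the visible cubes.

Fix a box $c$. Let $U$ be the union of the visible cubes that meet $U_c$, and let $\mathcal H_c\subset\I(U)$ be generated by their $\I(Q)$. By \Cref{eq:cellular}, $\eta_c$ and $\mathcal H_c$ are jointly independent of the cubes that miss $U_c$. Hence,
\[\expect[\eta_c\mid\mathcal H]=\expect[\eta_c\mid\mathcal H_c].\]
For each $z\in c\times E$, take $\by_0$ on its horizon circle with $j$'th coordinate zero. All points of $\overline U$ are at distance at least $\varepsilon=3\sqrt\delta$ from $\by_0$, and by \Cref{eq:shadow} they are within $t+\delta$ of $\bx$. So \Cref{eq:useless} applies, and the right-hand side vanishes.

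Summing over $c$ gives $\expect[\eta\mid\mathcal H]=0$. By \Cref{eq:cellular}, it follows that
\begin{equation}
\label{eq:slab}
\expect\big[\eta\ \big|\ \I(\{y_j>\varepsilon\})\vee\I(\{y_j<-\varepsilon\})\big]=0.
\end{equation}

Now let $\varepsilon\downarrow0$. Any bounded $\I(\{y_j>0\})$-measurable variable is the $L^2$ limit of its translates by $\varepsilon e_j$, which are $\I(\{y_j>\varepsilon\})$-measurable. The same holds on the negative side. Thus, the increasing $\sigma$-algebras in \Cref{eq:slab} together generate the $\I(Q)$ of every dyadic cube, and hence all of $\I(\mathbb R^d)=\F(\Mink)$. By martingale convergence, $\eta=0$.

\emph{Step 3: the Gaussian case.} Fix a degree $n\ge1$, and take $\delta\le1$ with $7n\sqrt\delta<(w-v)/2$. Fix a box $c$, and let $U$ be a union of at most $n$ open subsets of $U_c$, each of diameter at most $\delta$.

The points within $3\sqrt\delta$ of $\overline U$ project, on the $j$'th axis, to a set of length at most $7n\sqrt\delta$. They therefore cannot cover the horizon circle that we chose for any $z\in c\times E$. Together with \Cref{eq:shadow}, this shows that \Cref{eq:useless} applies to $U$. As $\eta_c\in L^2$, we get
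\[\expect[\eta_c\,\Phi(f_1)\cdots\Phi(f_i)]=0\qquad(i\le n),\]
whenever the test functions have supports in $U_c$ of diameter less than $\delta$. By a partition of unity and multilinearity, the same holds for all test functions supported in $U_c$.

Next, take any polynomial of degree at most $n$ in the whole family $\Phi$. Split each of its variables into two parts: its projection onto the closed span of the $\Phi(f)$ supported in $U_c$, and a remainder, which is independent of $\I(U_c)$. Integrating out the remainders, we see that the polynomial's conditional expectation given $\I(U_c)$ is a polynomial of degree at most $n$ in the projections. This is an $L^2$ limit of polynomials just shown to be orthogonal to $\eta_c$. Since $\eta_c$ is $\I(U_c)$-measurable, it's orthogonal to the original polynomial too.

Summing over $c$, we find that $\eta$ is orthogonal to all polynomials in $\Phi$ of degree at most $n$. But $\eta$ does not depend on $n$, and polynomials in a Gaussian family are dense in the $L^2$ space that it generates \cite{janson}. Hence, $\eta=0$.
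\end{proof}

\subsection{Tensor Marks}

We say $(M,\nu)$ has \textbf{tensor marks} if $M$ is a finite direct sum of tensor powers of $\Mink$, with the natural action of $L$. This covers any finite list of scalars, momenta, and field strengths. For such marks, the construction and the obstruction meet exactly.

\begin{theorem}
\label{thm:classify}
For Poisson noise with tensor marks, the following are equivalent:
\begin{enumerate}
\item It has a cellular presentation.
\item It has a cellular or Gaussian presentation.
\item Almost every mark is directed.
\item The mark space has a direction rule.
\end{enumerate}
\end{theorem}

The implication $1\Rightarrow2$ is trivial, $2\Rightarrow3$ is \Cref{thm:nogo}, and $4\Rightarrow1$ is \Cref{thm:construct}. The remaining implication is proved in \Cref{app:tensor}. Thus, within these classes, interactions bring no advantage: whenever the noise can be pre-rolled at all, freely flying dice suffice.

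\section{Applications}
\label{sec:applications}

\subsection{The Role of Dimension}

\begin{corollary}
\label{cor:finite}
For any mark space with $0<\nu(M)<\infty$, Poisson noise has a cellular or Gaussian presentation iff $d=1$.
\end{corollary}

\begin{proof}
For $d=1$, the group $L$ fixes both null directions, so a fair coin is a direction rule. For $d\ge2$, forgetting the marks would leave unmarked Poisson noise of finite positive rate, contradicting \Cref{thm:nogo}.
\end{proof}

This covers the sprinklings of causal set theory \cite{bhs}, and any noise that triggers independent transitions at a finite constant rate per unit spacetime volume. It also cautions against extrapolating from toy models with one space dimension.

For an example of infinite rate, take $M=\Mink$, and think of the mark as a nonzero energy-momentum transfer. The vectors fixed by $L_V$ form the spacelike subspace $V^\perp$. By \Cref{thm:classify}, timelike and null transfers have a presentation in every dimension, whereas spacelike transfers have one iff $d\le2$.

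\subsection{The Past Hypothesis}

So far, the law of the hidden variables has been exactly invariant. In \cite{ebtekar}, the Past Hypothesis is relaxed to allow any initial distribution that has a density. The corresponding freedom does not help here.

\begin{corollary}
In a cellular or Gaussian Universe, let $\xi$ satisfy conditions 1 and 2 of \Cref{def:events}. Suppose that, under some probability measure $\bar\mu\ll\prob$, the restriction of $\xi$ to positive times is distributed as Poisson noise on that half of spacetime. Then, almost every mark is directed.
\end{corollary}

\begin{proof}
Let $f$ be the density of $\bar\mu$ on $\F(\Mink)$. By \Cref{def:determ}, $f$ is an $L^1$ limit of bounded variables that are $\I(U)$-measurable for bounded $U$.

Let $A$ be a bounded function of the events in a bounded region at positive times, and let $A_r$ be its translate by $re_1$. Mixing implies $\expect[fA_r]\to\expect A$ as $r\to\infty$. On the other hand, $\expect[fA_r]$ is the Poisson expectation of $A$, for every $r$. So $\xi$ is Poisson noise under $\prob$ at positive times, and by time translation at all times. Now apply \Cref{thm:nogo}.
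\end{proof}

It's instructive to see how unmarked noise escapes when an assumption is removed outright. If we give up boosts, then dice at rest satisfy all the other requirements of a cellular presentation. If we give up the independence of cells, then every cell can hold a copy of the entire schedule. If we give up \Cref{eq:cellular}, then $\F(O)$ can be generated by the events in $O$. These three escapes amount to a hidden rest frame, a conspiracy in the initial data, and fundamental chance.

\subsection{Quantum Cells}

One might hope that unitary quantum dynamics can do better. If the hidden cells are maximally mixed, in analogy with fair dice, it cannot.

A \textbf{quantum cellular Universe} is a von Neumann algebra $\mathfrak A$ with a faithful normal tracial state $\tau$, on which $G$ acts by trace-preserving automorphisms, continuously in $L^2(\tau)$. It has an increasing, covariant family of von Neumann subalgebras $\mathfrak A(O)$. For each $n$, we require that the algebras $\mathfrak A(D(Q))$ of distinct cubes $Q\in\mathcal Q_n$ commute, that $\tau$ factorize over them, and that the analogue of \Cref{eq:cellular} hold.

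\begin{corollary}
Suppose that the algebra of bounded functions of Poisson noise embeds in a quantum cellular Universe as a von Neumann subalgebra. Suppose that the embedding is equivariant, takes expectations to $\tau$, and takes functions of the noise in $O$ into $\mathfrak A(O)$. Then, almost every mark is directed.
\end{corollary}

\begin{proof}
Let $\Pi$ be the trace-preserving conditional expectation onto the embedded algebra. It commutes with $G$, and is a contraction in every $L^p(\tau)$.

Let $A\in\mathfrak A(O)$ be self-adjoint, with $\lVert A\rVert\le1$ and $\tau(A)=0$, where $O\subset K$ as in \Cref{lem:moments}. By \Cref{lem:wedges} and induction on $k$, the operators $(u_sA)_{s\in S_k}$ commute and are independent under $\tau$. They are thus classical random variables, and their sum obeys the bound of \Cref{lem:moments}. By contractivity, so does $\sum_su_s\Pi A$.

The proof of \Cref{thm:nowarning} uses the localization of $A$ only through that bound, applied to $a^{-1}\tilde A$. Since $\Pi$ commutes with smoothing, the theorem's conclusion holds for $\Pi A$, for every bounded open $O$ and every $A\in\mathfrak A(O)$. As $\tau(A\eta_c)=\expect[(\Pi A)\,\eta_c]$, we recover \Cref{eq:useless}, with the conditional expectation onto $\mathfrak A(D(U))$.

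Step 2 of the proof of \Cref{thm:nogo} now applies in $L^2(\tau)$. Independence becomes the factorization of $\tau$ over cubes, and martingale convergence becomes the convergence of increasing orthogonal projections.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

On a lattice, a causal arrow of time can be traced back to dice hidden in the initial condition. In Minkowski spacetime, the dice also need a direction to come from. For Poisson noise with tensor marks, and an invariant law with independent or mixing Gaussian initial data, this requirement is both necessary and sufficient. It follows that stochastic and deterministic descriptions are not interchangeable within these classes, even when the noise is entirely classical.

Three questions remain open. First, \Cref{thm:nowarning} holds in every mixing Universe, but \Cref{thm:nogo} uses more about the initial data; we don't know the widest class for which it's true. Second, our proofs condition on discrete events, so they do not decide whether Gaussian white noise on $\Mink$ has a deterministic presentation. Third, we assume an invariant law for the hidden variables, or a density with respect to one. An expanding cosmology supplies a rest frame, and so falls outside our hypotheses. It would be interesting to learn whether dice that rely on such a frame must leave a measurable trace of it.

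\appendix

\section{Proof of Theorem 5}
\label{app:tensor}

It remains to construct a direction rule when almost every tensor mark is directed. For $d=1$ we use a fair coin, so let $d\ge2$.

\begin{proof}
First, we claim that every subalgebra $\mathfrak s\cong\mathfrak{sl}_2(\mathbb R)$ of $\mathfrak{so}(1,d)$ is the Lie algebra of some $L_V$. The standard diagonal element of $\mathfrak s$ acts diagonalizably on $\Mink$. It's antisymmetric for the Minkowski form, so the sum of its positive eigenspaces is totally null, and has dimension at most one. By the representation theory of $\mathfrak{sl}_2$, we get $\Mink=V\oplus V'$, where $\mathfrak s$ annihilates $V'$, and $V$ is irreducible of dimension two or three.

Since $V=\mathfrak s\Mink$, it's orthogonal to $V'$. The form is therefore nondegenerate on $V$, and Lorentzian because $V$ contains a nonzero null vector. As $\mathfrak s$ embeds in $\mathfrak{so}(V)$, we must have $\dim V=3$ and $\mathfrak s=\mathfrak{so}(V)$. This proves the claim.

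Now, let $H$ be the stabilizer in $L$ of a directed mark. Since each $L_V$ is connected, the claim implies that the Lie algebra of $H$ contains no copy of $\mathfrak{sl}_2(\mathbb R)$. Its Levi factor is thus compact, so the identity component of $H$ is compact modulo its solvable radical. The action on $M$ is polynomial, so $H$ has finitely many components. Such a group is amenable, and therefore preserves a probability measure on the compact space $\mathbb S^{d-1}$ \cite[\S4.1]{zimmer}.

Finally, we choose these measures measurably. The orbits of a real algebraic action are locally closed, so there is a Borel set $T\subset M$ meeting each orbit exactly once \cite[\S2.1, \S3.1, Appendix A]{zimmer}. The map $M\to T$ sending a mark to its representative has an analytic graph, so it's Borel. Use it to push forward a finite measure equivalent to $\nu$.

The pairs $(m_0,\kappa)$, with $m_0\in T$ and $\kappa$ invariant under the stabilizer of $m_0$, form a Borel set: the failure of invariance is a $\sigma$-compact condition. We have shown that almost every $m_0$ appears in some pair. By the Jankov-von Neumann selection theorem \cite[\S18]{kechris}, there is a Borel choice $m_0\mapsto\kappa_{m_0}$ on a conull Borel subset of $T$. Set $\kappa_{gm_0}:=g\kappa_{m_0}$. This is well-defined and equivariant on an invariant conull Borel set, and it's Borel because its graph is analytic.
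\end{proof}

\section{A Gaussian Universe}
\label{app:kg}

Consider the classical Klein-Gordon field of mass $\mu>0$, with its Poincar\'e-invariant Gaussian law. The initial field and its time derivative are independent, with spectral densities proportional to $(|\mathbf k|^2+\mu^2)^\gamma$, for $\gamma=-\frac12$ and $\gamma=\frac12$ respectively. Let $\F(O)$ be generated by the field in $O$. By finite propagation speed, $\I(U)$ is generated by the initial data in $U$. Let's check that this Universe is mixing.

For Gaussian families, maximal correlation can be computed on linear functionals \cite{kolmogorov}, so we may treat the two independent components separately. Let
\[h(\mathbf k):=\Big(\sqrt{\mu^2+k_2^2+\cdots+k_d^2}+ik_1\Big)^\gamma,\]
so that $|h|^2$ is the spectral density, up to a constant. Take test functions $f_\pm$ supported in $\{\pm x_1>r\}$, and define $F_\pm$ by $\hat F_+:=h\hat f_+$ and $\hat F_-:=\bar h\hat f_-$. Since $h$ is analytic and polynomially bounded for $k_1$ in the lower half-plane, the Paley-Wiener theorem shows that $F_\pm$ is also supported in $\{\pm x_1>r\}$. Up to a common constant, the variance of $\Phi(f_\pm)$ is $\lVert\hat F_\pm\rVert_2^2$, and their covariance is
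\[\int(\bar h/h)\,\hat F_+\,\overline{\hat F_-}\;d\mathbf k.\]

The multiplier $\bar h/h$ is $(1/\mu)$-Lipschitz in $k_1$. Fix a Schwartz function $\psi$ with integral one and Fourier transform supported in $[-1,1]$. Convolving the multiplier with $r\psi(rk_1)$ changes it by $O(1/(\mu r))$ uniformly. The convolved multiplier contributes zero to the integral, because the two supports are $2r$ apart. By the Cauchy-Schwarz inequality, $\rho(r)=O(1/(\mu r))$.

By \Cref{cor:finite}, for $d\ge2$, no local covariant rule extracts Poisson noise of finite positive rate from this field.

\end{document}
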